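# The Rate of Mean Value Cross Decomposition Is Governed by the Smaller of the Numbers of Linking Variables and Linking Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross decomposition handles a linear program with both linking variables and linking constraints by passing solutions between a Benders subproblem and a Lagrangian subproblem. We study its master-free form, Holmberg's mean value cross decomposition. We prove that its relative duality gap after $t$ steps is $O(d\,t^{-c/d})$, where $c>0$ is an absolute constant and $d$ is the *smaller* of the numbers of linking variables and linking constraints. Neither the larger number nor the size of the program enters the bound, and the exponent is optimal up to the value of $c$. The result extends to fictitious play on nonsmooth convex-concave functions in which only one argument has low dimension. It follows from an inequality for skew-symmetric matrices of low rank.

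## 1 Introduction

We consider the linear program

$$
\mathrm{Opt}=\min_{x_1\in X_1,\ x_2\in X_2}\left\{c_1^Tx_1+c_2^Tx_2:\ \begin{array}{l}A^{11}x_1+A^{12}x_2\le b_1\\ A^{21}x_1+A^{22}x_2\le b_2\end{array}\right\},\tag{1}
$$

where $X_1,X_2$ are polytopes. The $n_2$ entries of $x_2$ are the *linking variables*, and the $m_2$ inequalities in the second row are the *linking constraints*.

As in Cox [5], we confine the multipliers to polytopes $Y_1,Y_2$ that lie in the nonnegative orthants and contain optimal multipliers. Let $\Psi(x_1,x_2,y_1,y_2)$ be the Lagrange function of (1) on $X_1\times X_2\times Y_1\times Y_2$, and let $V=\max\Psi-\min\Psi$. The function induced on the linking coordinates is

$$
\Phi(x,y)=\min_{x_1\in X_1}\max_{y_1\in Y_1}\Psi(x_1,x,y_1,y),\qquad x\in X:=X_2,\quad y\in Y:=Y_2 .
$$

It is convex-concave and in general nonsmooth. Computing $\overline\Phi(x)=\max_y\Phi(x,y)$ is the Benders subproblem. Computing $\underline\Phi(y)=\min_x\Phi(x,y)$ is the Lagrangian subproblem.

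*Mean value cross decomposition* [9] gives each subproblem the average of the answers returned by the other. It starts from arbitrary $u^0\in X$, $v^0\in Y$, and for $t\ge1$ sets

$$
x^t=\frac1t\sum_{r<t}u^r,\quad y^t=\frac1t\sum_{r<t}v^r,\quad v^t\in\operatorname*{Argmax}_Y\Phi(x^t,\cdot),\quad u^t\in\operatorname*{Argmin}_X\Phi(\cdot,y^t).\tag{2}
$$

Its accuracy is $\mathrm{gap}_t=\overline\Phi(x^t)-\underline\Phi(y^t)$. The solutions of the two subproblems complete $(x^t,y^t)$ to an approximate saddle point of $\Psi$ with exactly this gap.

Cox points out that cross decomposition comes without complexity results. He proposes a method based on accuracy certificates, designed for the case where $n_2$ and $m_2$ are both small. We ask: *if only one of $n_2$ and $m_2$ is bounded, does (2) converge at a polynomial rate, uniformly over programs of all sizes?*

The answer is yes. With $d=\min(n_2,m_2)\ge1$, Theorem 1 shows that $(d/\epsilon)^{O(d)}$ steps suffice for $\mathrm{gap}_t\le\epsilon V$, where $0<\epsilon\le1/2$. Section 2 treats two cases that are already understood, the second of which shows that the exponent must grow linearly with $d$. Section 3 treats the general case.

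## 2 Two Known Cases

### 2.1 Case A: Only One Kind of Linking

If $m_2=0$, then $\Phi$ depends on $x$ alone and every $u^t$ with $t\ge1$ minimizes it. Convexity gives $\mathrm{gap}_t\le V/t$ for every $n_2$. The case $n_2=0$ is symmetric.

### 2.2 Case B: Matrix Games

If $\Phi$ is bilinear and $X,Y$ are simplices with $p$ and $q$ vertices, then (2) is fictitious play. Robinson [14] proved its convergence, and Shapiro [15] obtained the rate $O(t^{-1/(p+q-2)})$. Daskalakis and Pan [6, Theorem 2] proved that for the $k\times k$ identity matrix, $k\ge2$, some run has gap $\Theta(t^{-1/k})$ for infinitely many $t$. We restate their result in our setting.

**Proposition 1.** *For all $n_2,m_2$ with $d=\min(n_2,m_2)\ge1$, there are a program (1) with $V\le2$ and a run of (2) such that $\mathrm{gap}_t\ge c(d)\,t^{-1/(d+1)}$ for infinitely many $t$, where $c(d)>0$.*

**Proof.** After padding with dummy variables or constraints, it suffices to treat $n_2=m_2=d$. Take $X=Y=\{x\in\mathbf R^d_+:\mathbf 1^Tx\le1\}$ and the program

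$$
\min_{\xi\in[0,1],\,x\in X}\{\xi-\mathbf 1^Tx:\ x+(\mathbf 1^Tx-\xi)\mathbf 1\le\mathbf 1\}.
$$

Then $\Phi(x,y)+1=x^Ty+(1-\mathbf 1^Tx)(1-\mathbf 1^Ty)$, which is the identity game of order $d+1$. ∎

This run depends on how ties are broken. Slow runs without ties, in other games, are constructed in [17, 1].

## 3 General Case

Cross decomposition is due to Van Roy [16]. Holmberg [10] proved convergence of its mean value form for linear programs, and Holmberg and Kiwiel [12] did so for convex programs. Hofbauer and Sorin [8] treat convex-concave games through the best response dynamics. Recent work [13, 7] analyzes the related Frank–Wolfe iteration for monotone variational inequalities, under regularity assumptions on the operator that $\Phi$ does not satisfy.

We know of no earlier polynomial rate for (2) whose exponent is bounded in terms of $\min(n_2,m_2)$. An induction of Robinson's type removes one pure strategy at a time. Here the pure strategies are vertex solutions of the subproblems, and their number is unbounded even when $d=1$.

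### 3.1 Assumptions and Approach

**Assumption.** From now on $X$ and $Y$ are convex compact sets, and $\Phi$ is continuous and convex in $x$. We require $Y\subset\mathbf R^d$, but place no restriction on the dimension of $X$. We also assume:

> **A.** For every $u\in X$ and $y\in Y$ there is an affine function $\psi$ with $\psi\ge\Phi(u,\cdot)$ on $Y$, $\psi(y)=\Phi(u,y)$, and $\max_Y\psi-\min_Y\psi\le V$.

**Lemma 1.** *The function $\Phi$ induced by (1) satisfies A with $d=m_2$. The function $(y,x)\mapsto-\Phi(x,y)$ satisfies A with $d=n_2$.*

**Proof.** Let $\xi\in X_1$ attain the minimum defining $\Phi(u,y)$, and put $\psi(y')=\max_{y_1}\Psi(\xi,u,y_1,y')$. No term of $\Psi$ contains both $y_1$ and $y_2$, so $\psi$ is affine. It majorizes $\Phi(u,\cdot)$, agrees with it at $y$, and takes values in the range of $\Psi$. The second statement follows in the same way from $-\Phi=\min_{y_1}\max_{x_1}(-\Psi)$. ∎

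**Approach.** We show that the growth of $t\cdot\mathrm{gap}_t$ is controlled by a skew-symmetric matrix of rank $O(d)$. A factorization of this matrix represents each step by points in a space of dimension $O(d)$. Growth forces later points to lie almost on one side of a hyperplane, with the mean of earlier points on the other side. A single log-concave density cannot fit such points well, so the fit improves when time is subdivided. The improvement can be repeated only a limited number of times.

Fitting a norm at fixed volume is in the spirit of Lewis position, and tilting log-concave densities is familiar from the entropic barrier [4]. We also use a chaining argument of Dudley's type. The only external result needed for the upper bound is Borell's inequality (7).

### 3.2 The Induced Skew-Symmetric Matrix

We may assume $V>0$. For $t\ge1$, let $\psi_t$ be the function given by A at $(u^t,y^t)$, and put

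$$
S_{rt}=\frac{\psi_r(v^t)-\psi_t(v^r)}{2V},\qquad E_t=\frac{t\cdot\mathrm{gap}_t}{2V}.
$$

**Lemma 2.** *The matrix $S$ is skew-symmetric, has rank at most $2d+2$, and has entries in $[-1,1]$. Moreover,*

$$
E_t-E_s\le\sum_{r=s}^{t-1}S_{rt}\qquad(1\le s<t).\tag{3}
$$

**Proof.** The matrix $(\psi_r(v^t))$ has rank at most $d+1$, which gives the rank bound. Each $\psi_t$ majorizes $\underline\Phi$ and agrees with it at $y^t$. Hence

$$
\psi_r(v^t)\le\underline\Phi(y^r)+V\le\psi_t(y^r)+V\le\psi_t(v^r)+2V,
$$

which bounds the entries. Convexity in $x$ gives

$$
t\overline\Phi(x^t)=t\Phi(x^t,v^t)\le s\overline\Phi(x^s)+\sum_{r=s}^{t-1}\psi_r(v^t).
$$

Since $\psi_t$ is affine,

$$
t\underline\Phi(y^t)=t\psi_t(y^t)\ge s\underline\Phi(y^s)+\sum_{r=s}^{t-1}\psi_t(v^r).
$$

Subtracting gives (3). ∎

### 3.3 Counting Records: Goal and Preliminaries

**The goal.** The set $X$ has now disappeared from the problem, and it remains to prove a statement about matrices.

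**Proposition 2.** *There are absolute constants $C,c>0$ with the following property. Let $S$ be a skew-symmetric $T\times T$ matrix of rank at most $k$, $k\ge1$, with entries in $[-1,1]$. If real numbers $E_1,\dots,E_T$ satisfy (3), then*

$$
E_T-E_1\le C\,k\,T^{1-c/k}.
$$

**Records.** Put $\epsilon=(E_T-E_1)/(4T)$. By (3), $E_{t+1}-E_t\le1$, so $\epsilon\le1/4$. We may assume $\epsilon T\ge1$. Let $F_t=E_t-\epsilon t$, and call $t$ a *record* if $F_t\ge F_s$ for all $s\le t$. We will bound the number of records.

Among the columns of $S$, choose a basis of the column space with maximal volume. By Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$. Thus

$$
S_{rt}=\langle w_r,p_t\rangle,\qquad w_r,p_t\in[-1,1]^k .
$$

Let $D=k+1$, and write the points of $\mathbf R^D$ as $q=(q^0,q')$. Define finite sets and linear forms by

$$
Q_t=\{(1,p_t\pm\epsilon e_i):1\le i\le k\},\qquad g_t(q)=\sum_{r<t}\langle w_r,q'\rangle-F_tq^0,\qquad f_{st}=g_t-g_s .
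$$

By (3), $f_{st}\ge0$ on $Q_t$ whenever $s\le t$.

A *window* is a nonempty set of consecutive times. For a window $J$ with first element $t$, and a function $\varphi$ on $\mathbf R^D$, put

$$
\varphi[J]=\sum_{r\in J}\frac1{2k}\sum_{q\in Q_r}\varphi(q),\qquad z_J=\sum_{r\in J}(1,p_r),\qquad L(J)=\sum_{r\in J}f_{tr}(1,p_r)\ge0 .
$$

Also put $z_\emptyset=0$. For linear $f$ we have $f[J]=f(z_J)$.

Let $s\le t\le r$. On $Q_r$ we have $|f_{st}|=|f_{sr}-f_{tr}|\le f_{sr}+f_{tr}=f_{st}+2f_{tr}$. Hence, for a window $J$ starting at $t$,

$$
|f_{st}|[J]\le f_{st}(z_J)+2L(J).\tag{4}
$$

If $s\le t\le u$ and $t,u$ are records, skew-symmetry gives

$$
f_{st}(z_{[s,t)})=-(t-s)(F_t-F_s)\le0,\tag{5}
$$

$$
f_{st}(z_{[t,u)})+f_{tu}(z_{[s,t)})=-(u-t)(F_t-F_s)-(t-s)(F_u-F_t)\le0.\tag{6}
$$

**Gauges.** A *gauge* is a convex, positively homogeneous function $N:\mathbf R^D\to\mathbf R$ that is positive off the origin and satisfies $\int e^{-N}=1$. It need not be symmetric. Write $\mathbf E$ for expectation under the density $e^{-N}$, and $\bar z$ for the mean of this density. For linear forms $f$, points $z$ and windows $J$, define

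$$
\|f\|=(\mathbf Ef^2)^{1/2},\quad |z|=\max_{\|f\|\le1}f(z),\quad M(J)=\frac{N[J]}D,\quad \operatorname{dev}(J)=|z_J-M(J)\bar z| .
$$

We call $M(J)$ the *mass* of $J$. Note that $|\bar z|\le1$. Another gauge is *close* to $N$ if its two norms are within a factor 2 of $\|\cdot\|$ and $|\cdot|$.

Borell's inequality ([2]; see [3, Section 2.4]) provides an absolute constant $K\ge1$ such that, for every log-concave probability density and every linear form $f\ne0$,

$$
\mathbf E\exp\big(|f|/(K\,\mathbf E|f|)\big)\le2.\tag{7}
$$

With $\theta=1/(4K)$, it follows that

$$
\mathbf E|f|\ge2\theta\|f\|,\qquad \mathbf Ef^4\le24K^4\|f\|^4,\qquad |f(q)|\le K\|f\|N(q).\tag{8}
$$

If the last inequality failed, it would fail on an open cone, and the integral in (7) would diverge.

Call a window $J$ *flat* if $|f|[J]\le\theta\|f\|M(J)$ for some linear $f\ne0$.

**Lemma 3.** *There are absolute constants $\lambda_0,\alpha\in(0,1)$ and $C_1>0$ such that the following holds, with $M'$ denoting mass in the new gauge.*

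*(a) If $J$ is flat, some close gauge has $M'(J)\le(1-\alpha/D)M(J)$.*

*(b) For every window $J$ and $0<\lambda\le\lambda_0$, some close gauge has*

$$
M'(J)\le e^{C_1\lambda^2/D}\Big(M(J)-\frac{\lambda}{2D}\operatorname{dev}(J)\Big).
$$

**Proof.** Let $\|f\|=1$ and $\lambda\le\lambda_0\le1/(4K)$, and let $\varphi$ be $\lambda f$ or $\lambda|f|$. Put $Z=\mathbf Ee^{-\varphi}$. By (8), $N'=Z^{1/D}(N+\varphi)$ is a gauge. The squared norm of a form $g$ in this gauge is $Z^{-1-2/D}\mathbf E[g^2e^{-\varphi}]$.

By (7), $\mathbf E(e^{-\varphi}-1)^2=O(\lambda^2)$. The Cauchy–Schwarz inequality and (8) then give $Z=1+O(\lambda)$ and $\mathbf E[g^2e^{-\varphi}]=(1+O(\lambda))\|g\|^2$, with absolute constants. So $N'$ is close to $N$ if $\lambda_0$ is small enough.

Also by (7), $\ln Z\le Z-1\le-\mathbf E\varphi+C_1\lambda^2$. Therefore

$$
M'(J)=Z^{1/D}\Big(M(J)+\frac{\varphi[J]}D\Big)\le M(J)\exp\Big\{\frac1D\Big(\frac{\varphi[J]}{M(J)}-\mathbf E\varphi+C_1\lambda^2\Big)\Big\}.
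$$

For (a), take $f$ witnessing flatness, $\varphi=\lambda|f|$ and $\lambda=\min(\lambda_0,\theta/(2C_1))$. The exponent is then at most $-\lambda\theta/(2D)$.

For (b), take $\varphi=\lambda f$ with $f(z_J-M(J)\bar z)=-\operatorname{dev}(J)$. The exponent is $C_1\lambda^2/D-\eta$, where $\eta=\lambda\operatorname{dev}(J)/(DM(J))$. By (8), $\operatorname{dev}(J)\le(KD+1)M(J)$, so $\eta\le1$.

In both cases we conclude with $e^{-\eta}\le1-\eta/2$ for $0\le\eta\le1$. ∎

### 3.4 Counting Records: Construction

A *state* consists of a window $I=[a,b)$, a gauge $N$, and two *anchors* $s<s'\le a$ with $f_{ss'}\ne0$. We associate with it the numbers

$$
M=M(I),\qquad h=|z_{[s,a)}|+|z_{[s',a)}|,\qquad \nu=\|f_{ss'}\|\frac{M}{M+h},\qquad \Pi=M\nu^{-\gamma}.
$$

The parameter $\gamma\in(0,1/(6D)]$ is fixed later. The number $\nu$ is the scale at which $I$ will be subdivided, and $\Pi$ is the *potential* of the state.

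**Lemma 4.** *If $I$ contains a record, then $\Pi\ge\epsilon/(4D^2)$.*

**Proof.** For any basis $q_0,\dots,q_k$, integrating $e^{-N}$ over the cone it generates gives

$$
|\det(q_0,\dots,q_k)|\le\prod_iN(q_i).\tag{9}
$$

For $r\in I$, take $q_0=(1,p_r)$ and $q_i=(1,p_r+\epsilon e_i)$. The determinant is $\epsilon^k$, and $N(q_i)\le2D^2M(\{r\})$ for every $i$. Thus $M(\{r\})\ge\epsilon/(2D^2)$, and

$$
G:=4D^2M/\epsilon\ge2(b-a)\ge2 .
$$

Now write an arbitrary point as $q=\sum\beta_iq_i$. Replacing $q_i$ by $q$ in (9) gives $|\beta_i|\le(G/2)^kN(q)$. Hence $\|q\|_\infty\le2G^kN(q)$. By homogeneity $\mathbf EN^2=D(D+1)$, so

$$
\Lambda:=(\mathbf E\|q\|_\infty^2)^{1/2}\le G^{2D}.
$$

Testing with the form $q^0$ gives $h\ge(a-s)/\Lambda$.

Each coefficient of $f_{ss'}$ is at most $b-s$ in absolute value. For the coefficient of $q^0$, note that $F_{s'}-F_s\le s'-s$, and that $F_s-F_{s'}\le F_r-F_{s'}\le r-s'$ for a record $r\in I$. Since $b-s\le G(a-s)$, we get $\|f_{ss'}\|\le DG(a-s)\Lambda$. Consequently

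$$
\nu\le\|f_{ss'}\|M/h\le DG\Lambda^2M\le G^{6D},
$$

and $\Pi\ge M/G=\epsilon/(4D^2)$. ∎

**Cells.** Fix a state. For an integer $l\ge0$, let $\delta_l=2^{-l}\nu$. Put $\tau_0=a$, and let $\tau_{i+1}$ be the first $t\in I$ after $\tau_i$ with $\|f_{\tau_it}\|\ge\delta_l$, as long as one exists. These *$l$-points* cut $I$ into windows, called *$l$-cells*, each starting at an $l$-point.

Let $\pi_l(r)$ be the first element of the $l$-cell containing $r$. Then $\|f_{\pi_l(r)r}\|<\delta_l$. If $j>l$, a $j$-cell contains at most one $l$-point, because any two of its elements $r,r'$ satisfy $\|f_{rr'}\|<2\delta_j\le\delta_l$.

An *$l$-partition* $\mathcal P$ is obtained by cutting each $l$-cell into at most 8 windows. Put $\Delta(\mathcal P)=M^{-1}\sum_{J\in\mathcal P}\operatorname{dev}(J)$. Since $|\bar z|\le1$,

$$
\sum_{J\in\mathcal P}|z_J|\le M(1+\Delta(\mathcal P)).\tag{10}
$$

A *refinement* of the state consists of:

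- an $l$-partition $\mathcal P$, for some $l$;
- a set of discarded windows of $\mathcal P$, which together contain at most one record;
- for each remaining window, a gauge close to $N$.

Its *mass* $M'$ is the sum of the masses $M'_J$ of the remaining windows, each in its own gauge. Its *cost* is $1+l+\Delta(\mathcal P)$.

**Lemma 5.** *If a refinement has $M'\le M$, its remaining windows can be given anchors so that their total potential is at most*

$$
\Pi\cdot(M'/M)^{1-\gamma}e^{5\gamma\cdot\mathrm{cost}}.
$$

**Proof.** Windows in the first cell keep the anchors $s,s'$. Windows in the cell starting at $\tau_i$, $i\ge1$, receive the anchors $\tau_{i-1},\tau_i$.

For a remaining window $J$, let $\phi_J$ be the norm of its anchor form and $h_J$ its value of $h$, both computed in the old gauge. In all cases $\phi_J\ge\delta_l$. Let $\sigma_i$ be the sum of $|z_{J'}|$ over the windows $J'\in\mathcal P$ in the cell starting at $\tau_i$. Then $h_J\le h+2\sigma_0$ in the first cell, and $h_J\le\sigma_{i-1}+2\sigma_i$ in the others.

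Using $h/\|f_{ss'}\|\le M/\nu$ and (10), with $\Delta=\Delta(\mathcal P)$, we get

$$
\sum_J\frac{h_J}{\phi_J}\le\frac{8M}\nu+\frac{24}{\delta_l}\sum_i\sigma_i\le\frac{32M(1+\Delta)}{\delta_l}.
$$

By closeness, the scales $\nu_J$ of the new states satisfy

$$
\sum_J\frac{M'_J}{\nu_J}\le\sum_J\frac{2M'_J+4h_J}{\phi_J}\le130\cdot2^l(1+\Delta)\frac M\nu\le e^{5\cdot\mathrm{cost}}\frac M\nu .
$$

Hölder's inequality gives $\sum_JM'_J\nu_J^{-\gamma}\le(M')^{1-\gamma}\big(\sum_JM'_J/\nu_J\big)^\gamma$, and the claim follows. ∎

The next lemma is the main step.

**Lemma 6.** *There is an absolute constant $\beta\in(0,1]$ such that every state has a refinement with $M'/M\le\exp(-\beta\cdot\mathrm{cost}/D)$.*

**Proof.** Let $l_0$ be the least integer with $2^{l_0}\ge2304/\theta$. Put $l_1=2l_0$ and $\kappa=\theta/(32(9+l_1))$. Unless stated otherwise, a window is retained with the gauge $N$.

**i. Large deviations.** Suppose that some $l$-partition has $\Delta\ge\kappa(1+l)$. Apply Lemma 3(b) to all its windows, with $\lambda=\min(\lambda_0,\kappa/(4C_1))$. This gives

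$$
M'/M\le\exp\{(C_1\lambda^2-\lambda\Delta/2)/D\}\le\exp\{-\lambda\Delta/(4D)\}.
$$

Since $\Delta\ge(\kappa/2)\cdot\mathrm{cost}$, we are done in this case.

From now on we assume

$$
\Delta(\mathcal P)\le\kappa(1+l)\quad\text{for every }l\text{ and every }l\text{-partition }\mathcal P.\tag{11}
$$

The refinements below have $l\le l_1$, so their cost is at most $l_1+2$. It therefore suffices to obtain $M'/M\le1-\alpha/(16D)$.

**ii. Two consequences of (11).** First, cutting the 0-cells at the ends of a window $J\subset I$ and using the triangle inequality gives

$$
\operatorname{dev}(J)\le\kappa M.\tag{12}
$$

Second, let $l\le l_1$, and let $\mathcal J$ be a family of windows, each inside an $l$-cell, with at most one in each cell. We claim that

$$
\sum_{J\in\mathcal J}L(J)\le18\,\delta_lM.\tag{13}
$$

Let $r$ belong to a window of $\mathcal J$ starting at $t$. Then

$$
f_{tr}=f_{t\,\pi_l(r)}+\sum_{j>l}f_{\pi_{j-1}(r)\,\pi_j(r)} .
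$$

The sum is finite, since $g_{\pi_j(r)}=g_r$ for large $j$. Give the first term the index $j=l$. The term of index $j$ has norm at most $3\delta_j$.

Form $\mathcal P_j$ by cutting the $j$-cells at the ends of the windows of $\mathcal J$ and, if $j>l$, at the $(j-1)$-points. A $j$-cell meets at most two $l$-cells, so it is cut in at most five places. Thus $\mathcal P_j$ is a $j$-partition.

The term of index $j$ is the same form for all $r$ in one window of $\mathcal P_j$. By (10), (11) and $\kappa(1+l)\le1$,

$$
\sum_{J\in\mathcal J}L(J)\le\sum_{j\ge l}3\delta_jM(1+\kappa(1+j))\le3\delta_lM\sum_{i\ge0}2^{-i}(2+i)=18\,\delta_lM .
$$

**iii. A heavy window with few records.** Suppose that some window in $I$ has mass at least $M/8$ and contains at most one record. Cut the 0-cells at its ends and discard its parts. Then $M'/M\le7/8$.

Otherwise, the records cut $I$ into windows of mass less than $M/8$. Choosing greedily, we find records $t_1<t_2<t_3$ in $I$ such that each of $[t_1,t_2)$, $[t_2,t_3)$ and $[t_3,b)$ has mass at least $M/8$. Two cases remain.

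**iv. The first $l_0$-cell contains $t_2$.** Let $J=[t_1,t_2)$. We have $\|f_{t_1t_2}\|\le2\delta_{l_0}$, and $|z_{[a,t_1)}|\le(5/8+\kappa)M\le M$ by (12). For $\sigma\in\{s,s'\}$, inequality (6) gives

$$
f_{\sigma t_1}(z_J)\le-f_{t_1t_2}(z_{[\sigma,t_1)})\le2\delta_{l_0}\big(|z_{[\sigma,a)}|+M\big).
$$

Since $f_{ss'}=f_{st_1}-f_{s't_1}$, it follows from (4) and (13) that

$$
|f_{ss'}|[J]\le2\delta_{l_0}(h+2M)+4L(J)\le76\,\delta_{l_0}(M+h)=76\cdot2^{-l_0}\|f_{ss'}\|M .
$$

As $M\le8M(J)$, the window $J$ is flat. Cut the first $l_0$-cell at $t_1,t_2$ and apply Lemma 3(a) to $J$. Then $M'/M\le1-\alpha/(8D)$.

**v. The first $l_0$-cell does not contain $t_2$.** There is then $\tau\in(a,t_2]$ with $\|f_{a\tau}\|\ge\delta_{l_0}$. In every $l_1$-cell containing a record $\ge t_3$, cut at the first such record. Let $\mathcal J$ consist of the parts that start at these records. The rest of $[t_3,b)$ contains no records, and we discard it.

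Let $J\in\mathcal J$ start at $t$. For some $\sigma\in\{a,\tau\}$, the form $f_J:=f_{\sigma t}$ has norm at least $\delta_{l_0}/2$. The window $[\sigma,t)$ contains $[t_2,t_3)$, so its mass is at least $M/8$. Applying (5) and (12) to this window gives $f_J(\bar z)\le8\kappa\|f_J\|$. Hence, by (4),

$$
\frac{|f_J|[J]}{\|f_J\|}\le8\kappa M(J)+\operatorname{dev}(J)+\frac{4L(J)}{\delta_{l_0}} .
$$

By (11) and (13), the sum of the right-hand sides over $\mathcal J$ is at most

$$
\big(\kappa(9+l_1)+72\cdot2^{-l_0}\big)M\le\theta M/16 .
$$

So the windows of $\mathcal J$ that are not flat have total mass at most $M/16$. The discarded and flat windows in $[t_3,b)$ therefore have total mass at least $M/16$. Applying Lemma 3(a) to the flat ones gives $M'/M\le1-\alpha/(16D)$. ∎

**Proof of Proposition 2.** Put $\gamma=\beta/(12D)$. By Lemmas 5 and 6, every state can be replaced by states of total potential at most $e^{-\gamma}\Pi$, whose windows cover all its records except at most one.

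Let $R(I)$ be the number of records in $I$, and let $\rho$ be the supremum of $R(I)/\Pi$ over all states. By Lemma 4, $\rho$ is finite. Every state satisfies $R(I)\le1+\rho e^{-\gamma}\Pi$. Using Lemma 4 again, we obtain $\rho\le4D^2/\epsilon+\rho e^{-\gamma}$. Hence every state satisfies

$$
R(I)\le\frac{8D^2}{\gamma\epsilon}\,\Pi.\tag{14}
$$

It remains to choose one state. We have $F_T-F_1\ge3\epsilon T$, and $F$ increases by at most 1 per step. Let $a$ be the first time with $F_a\ge F_1+\epsilon T$. Then $F_a\le F_1+2\epsilon T$, so $I=[a,T+1)$ contains at least $\epsilon T$ records.

Take the anchors $1,a$ and the gauge $N(q)=2\|q\|_1$. In this gauge $|z|=\sqrt2\|z\|_2$, and each single time has mass between $2/D$ and $3$. Thus

$$
2\epsilon T/D\le M\le3T,\qquad h=|z_{[1,a)}|\le D(a-1).
$$

By (5), $|f_{1a}(z_{[1,a)})|\ge(a-1)\epsilon T$, so $\|f_{1a}\|\ge\epsilon T/D$. It follows that $\nu\ge\epsilon^2T/(2D^3)$. Now (14) gives

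$$
\epsilon T\le\frac{8D^2}{\gamma\epsilon}\cdot3T\Big(\frac{2D^3}{\epsilon^2T}\Big)^\gamma\le\frac{48D^2}{\gamma\epsilon^2}\,T^{1-\gamma}.
$$

Therefore $\epsilon\le(576/\beta)^{1/3}D\,T^{-\beta/(36D)}$. Since $E_T-E_1=4\epsilon T$ and $D\le2k$, the proposition follows. ∎

### 3.5 Main Result

**Theorem 1.** *There are absolute constants $C,c>0$ such that the following holds for every run of (2) and every $t\ge1$.*

*(a) Under Assumption A, with $Y\subset\mathbf R^d$, $d\ge1$, and $X$ of any dimension,*

$$
\mathrm{gap}_t\le\frac{\mathrm{gap}_1}t+C\,V\,d\,t^{-c/d}.
$$

*(b) For the linear program (1), with $d=\min(n_2,m_2)\ge1$,*

$$
\mathrm{gap}_t\le C\,V\,d\,t^{-c/d}.
$$

*For no pair $n_2,m_2$ can the exponent $c/d$ be replaced by a number larger than $1/(d+1)$.*

**Proof.** Part (a) follows from Lemma 2 and Proposition 2, with $k=2d+2\le4d$.

For (b), observe that (2) and $\mathrm{gap}_t$ are unchanged when the two arguments are exchanged and $\Phi$ is replaced by $-\Phi$. By Lemma 1, part (a) therefore applies both with $d=m_2$ and with $d=n_2$. Also $\mathrm{gap}_1\le V$. The last statement is Proposition 1. ∎

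Cross decomposition is mostly applied when the linking variables are integer, and there may be many of them. The argument also gives a rate for the lower bounds produced in that situation; compare [11].

**Corollary 1.** *Let $m_2\ge1$, and let $U\ne\emptyset$ be the set of integer points of $X_2$. In (2), choose $u^t$ to minimize $\Phi(\cdot,y^t)$ over $U$. Then $\Phi(u^t,y^t)$ is a lower bound on the optimal value of (1) with $x_2$ integer, and, for any number of integer variables,*

$$
\Phi(u^t,y^t)\ge\mathrm{Opt}-C\,V\,m_2\,t^{-c/m_2}.
$$

**Proof.** The first statement is weak duality. Replace $\underline\Phi$ by $\min_{u\in U}\Phi(u,\cdot)$. Each $\psi_t$ majorizes this function and agrees with it at $y^t$, so the proof of Lemma 2 is unchanged. Proposition 2 does not require $E_t\ge0$. Hence $\overline\Phi(x^t)-\Phi(u^t,y^t)\le CVm_2t^{-c/m_2}$, and $\overline\Phi(x^t)\ge\mathrm{Opt}$. ∎

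**Remark 1.** Theorem 1 determines the exponent only up to an absolute factor, and the value of $c$ given by the proof is very small. The theorem concerns the simultaneous, equally weighted iteration (2). It does not cover Van Roy's original scheme, which also solves master problems.
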